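\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\y}{\mathbf{y}}

\begin{document}

\title{On most powerful discrimination between a parametric tail model and close distribution tails.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction. Main result.}

In insurance, hydrology and reliability one fits a parametric family (Pareto,
generalized Pareto, Weibull, lognormal) to the largest observations and then
has to decide whether the true tail differs from it. The true tail is often
close to the family. For instance, above a high threshold a lognormal tail is
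imitated well by each of the other three families, with parameters that drift
with the threshold.

For a completely specified null tail, Rodionov \cite{R17} proposed a Hill-like
test and proved its consistency against close alternatives without any domain
of attraction assumption. The method was extended to classes separated by a
known tail in \cite{R18}, \cite{KR}, \cite{R23}, and the question of optimality
was raised in \cite{R18}. For Pareto and generalized Pareto tails with unknown
parameters there are many goodness-of-fit tests, see \cite{CS}, \cite{DHL},
\cite{GBW}, \cite{KP}. They have been compared by simulation and by Bahadur
efficiency. Likelihood-based tests are available when a family of alternatives
is chosen in advance, see \cite{Falk}, \cite{FGT}, \cite{R18b}, and \cite{CP},
which covers Pareto against lognormal. Minimax separation rates for second
order Pareto classes are found in \cite{CK}. In ordinary goodness-of-fit
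testing the choice of alternatives cannot be avoided, since every test has high
power in only finitely many directions \cite{Janssen}.

We show that for tails a best test exists. For a model with any number of
unknown parameters we find the exact asymptotic bound for the power of tests
based on $k$ higher order statistics against a fixed close tail. We then
construct one explicit test that attains this bound simultaneously for all
close tails on a given side of the model. This also gives, with its constant,
the number of order statistics needed to detect the misfit. As in \cite{R17},
no domain of attraction is assumed.

By a hazard function we mean a positive continuous function $h$ on an open
interval $I_h$ whose integral diverges at the right end of $I_h$.

\begin{definition}
A family $\M$ of hazard functions of class $C^d$ is a model of order $d\geq0$
if for every $h\in\M$ the function $\ell=\ln h$ satisfies
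\begin{equation}
\ell^{(d)}=\Psi(x,\ell,\ell',\ldots,\ell^{(d-1)}),\qquad x\in I_h. \label{model}
\end{equation}
Here $\Psi$ is a fixed continuous function on an open set, with continuous
partial derivatives $\Psi_0,\ldots,\Psi_{d-1}$ in its last $d$ arguments.
\end{definition}

One obtains \eqref{model} by eliminating $d$ parameters. A single tail has
$d=0$. The Pareto model $h=\theta/x$ gives $\ell'=-1/x$. The generalized Pareto
model, in which $1/h$ is any affine function, gives $\ell''=(\ell')^2$. The
Weibull model $h=\theta_1x^{\theta_2-1}$ gives $\ell''=-\ell'/x$. We assume that
$\M$ has a Borel parametrization, so the tests below are universally
measurable.

Let $X_1,\ldots,X_n$ be i.i.d.\ with order statistics
$X_{(1)}\leq\ldots\leq X_{(n)}$, of which $X_{(n-k)},\ldots,X_{(n)}$ are observed.
Write $\overline G=1-G$ and $t_n=\ln(n/k)$. The hypothesis $H_0$ says that the
model is valid in the range of these data. It consists of all continuous
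distribution functions $G$ such that, for some $h\in\M$ and $x_0\in I_h$,
\[
\overline G(x_0)\geq\frac{2k}{n},\qquad
\overline G(x)=\overline G(x_0)\exp\Big(-\int_{x_0}^xh\Big),\quad x\geq x_0,\ x\in I_h .
\]

Now let $F$ be a fixed continuous distribution function that has a positive
hazard rate $h_F\in C^d$ near its right endpoint. Put $H=-\ln\overline F$ and let
$Q$ be the inverse of $H$ there. For a function $y$ write
$\y=(y,y',\ldots,y^{(d-1)})$, with $|\y|=0$ if $d=0$. The substitution
$\ell=\ln h_F+y\circ H$ defines a function $\Lambda$ by
\begin{equation}
\frac{\ell^{(d)}(x)-\Psi(x,\ell(x),\ldots,\ell^{(d-1)}(x))}{h_F(x)^d}
=y^{(d)}(t)+\Lambda(t,\y(t)),\qquad x=Q(t). \label{Lambda}
\end{equation}
We call $\Delta(t)=\Lambda(t,0)$ the \emph{defect} of $F$. It is the left side of
\eqref{Lambda} at $\ell=\ln h_F$. For $h\in\M$ put
\[
y_h(t)=\ln\frac{h(Q(t))}{h_F(Q(t))},\qquad
\Gamma_{h,t}(s)=\int_0^se^{y_h(t+u)}\,du=\int_{Q(t)}^{Q(t+s)}h .
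\]
Then $y_h^{(d)}+\Lambda(t,\y_h)=0$ wherever $y_h$ is defined.

\begin{definition}
\label{close}
We say that $F$ is close to $\M$ if the following conditions hold for some
$\omega\in[0,1)$, with $\eta(t)=|\Delta(t)|^\omega$.
\begin{enumerate}
\item[\bf (A1)] As $t\to\infty$, $\Delta(t)$ tends to zero without vanishing, and
$\Delta(t+s)/\Delta(t)\to e^{-\rho s}$ for all $s$ and some $\rho\geq0$.

\item[\bf (A2)] There are $c,C>0$ such that for large $t$ the function
$\Lambda(t,\cdot)$ is defined for $|\y|\leq c\eta(t)$ and, with
$a(t)=\nabla_{\y}\Lambda(t,0)$,
\[
|\nabla_{\y}\Lambda(t,\y)-a(t)|\leq\frac{C|\y|}{\eta(t)},\qquad
\sup_{0\leq s\leq1}|a(t+s)-a(t)|\leq\frac Ct+C|\Delta(t)| .
\]
Further, $a(t)\to a=(a_0,\ldots,a_{d-1})$, and the zeros of
$P(z)=z^d+\sum_{j<d}a_jz^j$ have real parts less than some $b>0$ with
$2(b+\omega\rho)<1-\omega$.

\item[\bf (A3)] For each $C_1$ and all large $t$, every vector of length at most
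$C_1|\Delta(t)|$ equals $\y_h(t)$ for some $h\in\M$ with $Q(t)\in I_h$.

\item[\bf (A4)] If $\tau_m\to\infty$, $h_m\in\M$, $y_{h_m}$ is defined on
$[\tau_m,\tau_m+1]$ and
$\sup_{0\leq s\leq1}|\Gamma_{h_m,\tau_m}(s)-s|=o(\eta(\tau_m))$, then
$\min_{0\leq s\leq1}|\y_{h_m}(\tau_m+s)|=o(\eta(\tau_m))$.
\end{enumerate}
\end{definition}

Condition (A1) is regular variation of the defect. Any positive finite limit of
that ratio must be exponential in $s$, see \cite{BGT}. The other conditions say
that the model is smooth near $F$, that its parameters can be varied freely
there, and that it does not imitate $F$ by rapid oscillation. Theorem \ref{Th3}
verifies them for the usual models. The polynomial $P$ plays the role of the
index matrix in higher order regular variation \cite{OS}.

We now define the test. For a real monic polynomial $P$ of degree $d$ and
$r\geq0$, let $K=K_{P,r}$ solve
\[
P(\partial)K=\sqrt{1+2r}\,e^{-rs},\qquad K(0)=\ldots=K^{(d-1)}(0)=0,
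\]
where $\partial=d/ds$, and put
\[
\psi_{P,r}=P(1-\partial)K,\qquad
\chi_{P,r}(s)=\psi_{P,r}(s)-\int_0^s\psi_{P,r}(u)\,du .
\]
For $h\in\M$ and $q\in I_h$, linearizing \eqref{model} gives the monic polynomial
\[
P_{h,q}(z)=h(q)^{-d}\Big(\frac{d^d}{dx^d}-\sum_{j<d}\Psi_j\frac{d^j}{dx^j}\Big)
\exp\Big(z\int_q^xh\Big)\Big|_{x=q},
\]
where the $\Psi_j$ are evaluated along $\ln h$ at $q$. Take $q=X_{(n-k)}$. For each
$h\in\M$ with $[q,X_{(n)}]\subset I_h$ put
\[
S_i(h)=\int_q^{X_{(n-i+1)}}h,\qquad
D(h)=\sqrt k\max_{1\leq i\leq k}\Big|e^{-S_i(h)}-\frac ik\Big|,
\]
\begin{equation}
Z(h)=\frac1{\sqrt k}\sum_{i=1}^k\chi_{P_{h,q},\,r}(S_i(h)),\qquad
r=r_n=\frac{\ln k}{2\ln(n/k)} . \label{Z}
\end{equation}
Fix $\alpha\in(0,1)$ and let $M=\ln(4/\alpha)+\ln\min(k,1+t_n)$. Let $c^\pm(h)$ be
the $(1-\alpha+2e^{-2M^2})$-quantile of
$\pm k^{-1/2}\sum_{i\leq k}\chi_{P_{h,q},r}(E_i)$, computed for fixed $q$ and
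independent standard exponential $E_i$. \emph{The test $\varphi_n^\pm$ rejects $H_0$
unless some $h\in\M$ satisfies both $D(h)\leq M$ and $\pm Z(h)\leq c^\pm(h)$.}

For $d=0$ and $r=0$ we get $Z=\sqrt k(1-R_{k,n})$, where $R_{k,n}$ is the statistic
of \cite{R17}. For $P=z^d$ and $r=0$, the score $\chi$ is $(-1)^d$ times the
Laguerre polynomial of degree $d+1$, familiar from smooth tests \cite{RB}. In
general $\psi$ is a M\"untz--Legendre polynomial \cite{BEZ} in $e^{-s}$. The
restriction $D(h)\leq M$ follows the idea of \cite{BB}.

\begin{theorem}
\label{Th1}
For every model and all $1\leq k\leq n/2$,
\[
\sup_{G\in H_0}\Ex_G\varphi_n^\pm\leq\alpha+e^{-k/4}.
\]
\end{theorem}

The next theorem is the main result. Let $\Phi$ be the standard normal
distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{theorem}
\label{Th2}
Let $F$ be close to $\M$, let $k=k_n\to\infty$, $k/n\to0$, and put
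\[
\mu_n=\frac{\sqrt k\,|\Delta(\ln(n/k))|}{\sqrt{1+2\rho}\;P(1+\rho)} .
\]
\begin{enumerate}
\item[\bf (i)] Let $\varphi_n$ be any tests based on $X_{(n-k)},\ldots,X_{(n)}$,
possibly randomized and depending on $F$, with
$\limsup_n\sup_{G\in H_0}\Ex_G\varphi_n\leq\alpha$. Then
\[
\Ex_F\varphi_n\leq\Phi(\mu_n-z_\alpha)+o(1).
\]
\item[\bf (ii)] Suppose that $\liminf\mu_n>0$ or that $\omega=0$. If $\pm$ is the
eventual sign of $\Delta$, then
\[
\Ex_F\varphi_n^\pm=\Phi(\mu_n-z_\alpha)+o(1).
\]
\item[\bf (iii)] If a constant $r\geq0$ is used in place of $r_n$, then (ii) holds
with $\mu_n$ multiplied by
$e(r,\rho)=\sqrt{(1+2r)(1+2\rho)}/(1+r+\rho)$.
\end{enumerate}
\end{theorem}

By (i), no test has nontrivial power when $\mu_n\to0$. Outside this trivial
case, $\varphi_n^+$ is asymptotically uniformly most powerful against all close
tails with positive defect, and $\varphi_n^-$ against all those with negative
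defect. If the sign is unknown, one runs both at level $\alpha/2$. By (iii), the
efficiency $e(r,\rho)^2$ of a fixed score does not depend on the model. For the
score of \cite{R17} it equals $(1+2\rho)/(1+\rho)^2$.

The reason for the existence of a best test is the following. Modulo the
parameters of the model, a close tail departs from it in a direction determined
by $\rho$ alone. The limiting power lies strictly between $\alpha$ and $1$ only when
$k\Delta(t_n)^2$ is of order one, and then $r_n\to\rho$. So $k$ and $n$ tell us the
only direction in which efficiency matters. The same relation between $k$, $n$ and
$\rho$ is used in \cite{DHPV} to estimate $\rho$ from the optimal sample fraction.

We turn to sufficient conditions for closeness. Below, \emph{definable} means
definable in one o-minimal expansion of the real field \cite{vdD}. By \cite{Sp}
this covers all functions of $x$ and the parameters that are built from $\exp$,
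$\ln$ and $\Phi$ by arithmetic operations, composition and inversion.

\begin{theorem}
\label{Th3}
In each of the following cases $F$ is close to $\M$.
\begin{enumerate}
\item[\bf (i)] $\M=\{h_0\}$ and $\Delta=\ln(h_F/h_0)\circ Q$ satisfies (A1), or $\M$ is
the Pareto model and $\Delta=(\ln(Q/Q'))'$ satisfies (A1). Here $\omega=0$, and $P=1$
or $P=z$ respectively.

\item[\bf (ii)] $\M$ is the generalized Pareto model,
$\gamma(t)=Q''(t)/Q'(t)\to\gamma>-1/2$, and $\Delta(t)=-\gamma'(t)$ satisfies (A1).
Here $\omega=0$ and $P=z(z+\gamma)$.

\item[\bf (iii)] $d\geq1$, and $h_F$ and the family $\M$ are definable. There are
$h_{t,\vartheta}\in\M$ such that $W_t(u,\vartheta)=y_{h_{t,\vartheta}}(tu)$ converges
in $C^{d+2}$, as $t\to\infty$, to a function $W$ on a neighbourhood of
$(1,0)\in\mathbb R\times\mathbb R^d$. At $u=1$ the function $W(\cdot,0)$ has a zero
of exact order $d$, and the Wronskian of the functions
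$\partial_{\vartheta_j}W(\cdot,0)$ does not vanish. Here $\rho=0$, $P=z^d$ and
$\Delta(t)\sim-\partial_u^dW(1,0)\,t^{-d}$.
\end{enumerate}
\end{theorem}

The assumption in (ii) is a second order von Mises condition. In case (iii)
consistent tests exist if and only if $k/(\ln n)^{2d}\to\infty$, so each unknown
parameter costs a factor $\ln^2n$.

\begin{corollary}
\label{Cor}
Let $\alpha+\beta<1$, $z=z_\alpha+z_\beta$, $k\to\infty$ and $k/n\to0$. In each row of
the table, tests of asymptotic level $\alpha$ in the sense of Theorem \ref{Th2} (i)
with $\liminf\Ex_F\varphi_n\geq1-\beta$ exist if and only if $\liminf k/k^*\geq1$. In
that case $\varphi_n^\pm$ is such a test.
\end{corollary}

\begin{center}
\begin{tabular}{llll}
Model & True distribution $F$ & $\Delta(t)\sim$ & $k^*$\\ \hline
Pareto & lognormal & $1/(2t)$ & $4z^2\ln^2n$\\
generalized Pareto & lognormal$(m,\sigma^2)$ & $\sigma(2t)^{-3/2}$ & $8z^2\sigma^{-2}\ln^3n$\\
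generalized Pareto & normal & $-1/(2t^2)$ & $4z^2\ln^4n$\\
generalized Pareto & Gumbel & $-e^{-t}/2$ & $(8\sqrt3\,zn)^{2/3}$\\
Weibull & lognormal & $-1/(4t^2)$ & $16z^2\ln^4n$\\
lognormal & Weibull & $1/t^2$ & $z^2\ln^4n$
\end{tabular}
\end{center}

The lower bounds use that the level holds uniformly over $H_0$, as is usual for
a composite hypothesis. We do not treat irregular endpoints, such as
$\gamma\leq-1/2$ in Theorem \ref{Th3} (ii), or tails approached only by the boundary
of the model, for which (A3) fails.

\section{Auxiliary results and proofs.}

\subsection{Auxiliary results.}

The first two lemmas are known. Throughout, $E$ is a standard exponential
variable and $C$ is a constant that may change from line to line.

\begin{lemma}
\label{L1}
(R\'enyi's representation, see \cite{dHF}, and the inequality of \cite{Massart}.)
Let the $X_i$ have a continuous distribution function $G$ and put
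$\tau=-\ln\overline G(X_{(n-k)})$. The variables
$E_i=-\ln\overline G(X_{(n-i+1)})-\tau$, $i\leq k$, are independent of $X_{(n-k)}$ and
are distributed as a standard exponential sample arranged in decreasing order.
The statistic $D_0=\sqrt k\max_i|e^{-E_i}-i/k|$ satisfies
$\Prob(D_0>u)\leq2e^{-2u^2}$. If $k\to\infty$ and $k/n\to0$, then
$\tau-t_n=O_P(k^{-1/2})$.
\end{lemma}

\begin{lemma}
\label{L2}
(\cite{BGT}, Sections 1.3 and 1.5.) The convergence in (A1) is locally uniform,
and $t^{-1}\ln|\Delta(t)|\to-\rho$. For each $\delta>0$ and all large $t$,
\[
\tfrac12e^{-(\rho+\delta)s}\leq\Delta(t+s)/\Delta(t)\leq2e^{\delta s},\qquad s\geq0 .
\]
\end{lemma}

For measurable $f=O(e^{bs})$ with $b<1/2$, put $\mathcal Jf(s)=f(s)-\int_0^sf$. We
use the identities (see \cite{EJ})
\begin{equation}
\Ex\mathcal Jf(E)=0,\qquad\Ex(\mathcal Jf(E))^2=\Ex f(E)^2. \label{iso}
\end{equation}
They follow from $\Ex g(E)=\Ex g'(E)$ applied to $g(s)=\int_0^sf$ and to its square.

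\begin{proposition}
\label{P1}
Let the zeros of a real monic polynomial $P$ of degree $d$ have real parts less
than $b\in(0,1/2)$. Let $r,\rho\geq0$, and let $K,\psi,\chi$ correspond to $(P,r)$.
\begin{description}
\item[(i)] The functions $K,\psi,\chi$ and each of their derivatives have finite norm
$\sup_{s\geq0}e^{-bs}|f(s)|$ and depend continuously on $(P,r)$ in this norm.
\item[(ii)] For $y\in C^d[0,T]$, with $C$ locally bounded in $(P,r)$,
\[
\Big|\int_0^T\psi ye^{-s}ds-\int_0^TK\,P(\partial)y\,e^{-s}ds\Big|
\leq Ce^{(b-1)T}|\y(T)| .
\]
\item[(iii)] $P(\partial)\psi=\sqrt{1+2r}\,P(1+r)e^{-rs}$, and
\[
\int_0^\infty K(s)e^{-(1+\rho)s}ds=\frac{\sqrt{1+2r}}{(1+r+\rho)P(1+\rho)}>0 .
\]
\item[(iv)] $\Ex\chi(E)=0$ and $\Ex\chi(E)^2=\Ex\psi(E)^2=1$.
\end{description}
\end{proposition}

The next proposition describes the members of the model that lie near $F$. Let
$F$ be close to $\M$. Fix $\delta\in(0,b)$ so small that $b_*=b+\omega(\rho+\delta)$
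satisfies
\begin{equation}
2b_*(1+\delta)<1-\omega. \label{bstar}
\end{equation}
By Lemma \ref{L2}, for large $t$ and all $s\geq0$,
\begin{equation}
|\Delta(t+s)|\leq2|\Delta(t)|e^{bs},\qquad
\frac{e^{bs}}{\eta(t+s)}\leq\frac{2e^{b_*s}}{\eta(t)} . \label{potter}
\end{equation}
Note also that eventually $\eta\leq1$, and that $\Delta=o(\eta)$.

\begin{proposition}
\label{P2}
Let $\tau=\tau_m\to\infty$ and $h=h_m\in\M$ with $Q(\tau)\in I_h$, and write $y=y_h$.
Let $\varepsilon=\varepsilon_m>0$ and $T=T_m\geq0$.
\begin{description}
\item[(i)] Suppose that $|\y(\tau)|+|\Delta(\tau)|=O(\varepsilon)$ and
$\varepsilon e^{b_*T}=o(\eta(\tau))$. Then for large $m$ the function $y$ is defined on
$[\tau,\tau+T]$, and $|y^{(j)}(\tau+s)|\leq C\varepsilon e^{bs}$ for $0\leq s\leq T$,
$0\leq j\leq d$.
\item[(ii)] If moreover $\y(\tau)/\varepsilon\to\mathbf v_0$ and
$\Delta(\tau)/\varepsilon\to v_*$, then $y(\tau+\cdot)/\varepsilon$ converges locally
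uniformly on $[0,\infty)$ to the solution of $P(\partial)v=-v_*e^{-\rho s}$,
$\mathbf v(0)=\mathbf v_0$.
\item[(iii)] Suppose only that $y$ is defined on $[\tau,\tau+1]$ and
$\sup_{0\leq s\leq1}|\Gamma_{h,\tau}(s)-s|\leq\nu_m=o(\eta(\tau))$. Then
$|\y(\tau)|+|\Delta(\tau)|=O(\nu_m)$.
\end{description}
\end{proposition}

\subsection{Proof of Proposition \ref{P1}.}

\emph{(i)} All three functions solve $\partial(\partial+r)P(\partial)f=0$, with
initial values continuous in $(P,r)$. The spectrum of the companion matrix lies
in $\operatorname{Re}z<b'$ for some $b'\in(0,b)$, and this remains true for nearby
$(P,r)$. Cauchy's formula for the matrix exponential gives a locally uniform
bound $Ce^{b's}$. Together with continuous dependence on bounded intervals, this
proves (i).

\emph{(ii)} We have $\psi e^{-s}=P(-\partial)(Ke^{-s})$. Integrate by parts. The terms
at $0$ vanish by the initial conditions for $K$, and those at $T$ are bounded
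using (i).

\emph{(iii)} The first formula follows from
$P(\partial)\psi=P(1-\partial)P(\partial)K$. The second is the Laplace transform of
the equation for $K$ at the point $1+\rho$. Also $P(1+\rho)>0$, since $P$ is monic
and has no zeros in $[1/2,\infty)$.

\emph{(iv)} Take $y=\psi$ in (ii), let $T\to\infty$, and use (iii) with $\rho=r$. This
gives $\Ex\psi(E)^2=1$. The rest follows from \eqref{iso}. $\blacksquare$

\subsection{Proof of Proposition \ref{P2}.}

\emph{(i), (ii)} If $d=0$, then $y=-\Delta$ and Lemma \ref{L2} applies. Let $d\geq1$,
let $A$ be the companion matrix of $P$, and let $\mathbf e=(0,\ldots,0,1)$. Then
\[
\y'=A\y-(\Delta+\xi)\mathbf e,\qquad\xi(t)=\Lambda(t,\y)-\Delta(t)-a\cdot\y .
\]
By (A2), $|\xi|\leq(|a(t)-a|+C|\y|/\eta(t))|\y|$ while $|\y|\leq c\eta(t)$. Choose
$b'\in(0,b)$ and $C_0$ with $\|e^{As}\|\leq C_0e^{b's}$. There is $c_1>0$ such that for
large $t$ the inequality $|\y|\leq c_1\eta(t)$ implies $C_0|\xi|\leq(b-b')|\y|$. As
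long as $y$ is defined and this inequality holds, variation of constants and
Lemma \ref{L2} show that $g(s)=e^{-b's}|\y(\tau+s)|$ satisfies
\[
g(s)\leq C\varepsilon+(b-b')\int_0^sg(u)\,du .
\]
By Gronwall's lemma, $|\y(\tau+s)|\leq C\varepsilon e^{bs}$. By \eqref{potter} this is
$o(\eta(\tau+s))$ uniformly in $s\leq T$, so the bound $c_1\eta$ is not reached. Nor
can the right end of $I_h$ be reached, since $\int h\,dx=\int e^y\,dt$ stays finite.
The bound for $y^{(d)}$ follows from the equation. This proves (i). The
assumptions of (i) also hold with any fixed $T$, and on $[\tau,\tau+T]$ we then have
$\xi=o(\varepsilon)$. Passing to the limit in the variation of constants formula
gives (ii).

\emph{(iii)} By (A4), $|\y|=o(\eta(\tau))$ at some point of $[\tau,\tau+1]$. On this
interval $\eta$ is comparable to $\eta(\tau)$, and $|\y'|\leq C|\y|+|\Delta|$ while
$|\y|\leq c\eta$. Gronwall's lemma, applied backwards from that point, gives
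$\varepsilon:=|\y(\tau)|+|\Delta(\tau)|=o(\eta(\tau))$.

Suppose that $\nu_m/\varepsilon\to0$ along a subsequence. Along a further
subsequence (ii) applies with $|\mathbf v_0|+|v_*|=1$. Hence
$(\Gamma_{h,\tau}(s)-s)/\varepsilon\to\int_0^sv$ for $0\leq s\leq1$. The left side tends
to zero, so $v=0$ on $[0,1]$. Then $\mathbf v_0=0$ and $v_*=0$, a contradiction.
$\blacksquare$

\subsection{Proof of Theorem \ref{Th1}.}

Since $M\geq\ln(4/\alpha)>1$, we have $2e^{-2M^2}\leq\alpha/2$, so $c^\pm(h)$ is well
defined. Let $G\in H_0$ correspond to $h$ and $x_0$. Given $X_{(n-k)}=q\geq x_0$, the
polynomial $P_{h,q}$ is fixed and the $S_i(h)$ are the variables $E_i$ of Lemma
\ref{L1}. The test can reject only if this $h$ fails one of the two checks. The
conditional probability of that is at most
$2e^{-2M^2}+(\alpha-2e^{-2M^2})=\alpha$. The number of observations above $x_0$ is
binomial with mean at least $2k$, so Chernoff's bound gives
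$\Prob(X_{(n-k)}<x_0)\leq e^{-k/4}$. $\blacksquare$

\subsection{Proof of Theorem \ref{Th2}.}

Assume that $\Delta>0$. The other case differs only by signs. It is enough to
argue along subsequences, so let $\mu_n\to\mu\in[0,\infty]$. Write
$\mu_n=\kappa\sqrt k\Delta(t_n)$, where $1/\kappa=\sqrt{1+2\rho}\,P(1+\rho)$. Let
$\tau$, $E_i$ and $D_0$ be as in Lemma \ref{L1} with $G=F$, and put
\[
T=(1+\delta)\ln k,\qquad
\Omega_n=\{|\tau-t_n|\leq k^{-1/3},\ E_1\leq T,\ D_0\leq M\} .
\]
Then $\Prob_F(\Omega_n)\to1$. Note that $M\to\infty$, $M=O(\ln k)$ and
$M=O(\ln t_n)$.

\medskip
We begin with (i), where we may assume $\mu<\infty$. The argument constructs a
least favourable member of $H_0$ and expands its likelihood ratio in the manner
of local asymptotic normality, compare \cite{Falk}, \cite{Drees}. Let
$\psi=\psi_{P,\rho}$. By (A3), choose $h_n\in\M$ such that $y=y_{h_n}$ satisfies
\[
y^{(j)}(t_n-1)=-\kappa\Delta(t_n)\psi^{(j)}(-1),\qquad j<d .
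\]
Since $\Delta(t_n)=O(k^{-1/2})$, \eqref{bstar} gives
$\Delta(t_n)e^{b_*T}=o(\eta(t_n))$. Also $P(\partial)(\kappa\psi)=e^{-\rho s}$ by
Proposition \ref{P1} (iii). Therefore Proposition \ref{P2}, started at $t_n-1$,
gives
\begin{equation}
|y(t_n+s)|\leq Ck^{-1/2}e^{bs}\ \text{ on }[-1,T+1],\qquad
\sqrt k\,y(t_n+s)\to-\mu\psi(s) \label{lf}
\end{equation}
locally uniformly. Define
$\overline G_n(x)=(k/n)\exp(-\int_{Q(t_n)}^xh_n)$ for $x\geq Q(t_n-1)$, and complete
$G_n$ to a continuous distribution function. Since
$\overline G_n(Q(t_n-1))\sim ek/n$, we have $G_n\in H_0$ for large $n$.

On $\Omega_n$ put $w=\int_{t_n}^\tau(e^y-1)=O(k^{-5/6})$ and
$f(s)=y(\tau+s)\mathbf 1\{s\leq T\}$. On this event the likelihood ratio of $G_n$ to
$F$ for the observed order statistics is
\[
\mathcal L_n=\Big(\frac{1-e^{-\tau-w}}{1-e^{-\tau}}\Big)^{n-k-1}
e^{y(\tau)-(k+1)w}\prod_{i=1}^k\exp\Big(f(E_i)-\int_0^{E_i}(e^f-1)\Big).
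\]
The logarithm of the first factor is $kw(1+O(k^{-1/3}))$, so the product of the
first two factors tends to $1$. Thus
\[
\ln\mathcal L_n=\sum_{i=1}^k\mathcal Jf(E_i)-\sum_{i=1}^k\int_0^{E_i}(e^f-1-f)+o(1).
\]
By \eqref{lf} and \eqref{bstar}, $\sup|f|\to0$. By dominated convergence,
uniformly in the admitted values of $\tau$, we have $\sqrt kf\to-\mu\psi$ in
$L^2(e^{-s}ds)$ and $k(e^f-1-f)\to\mu^2\psi^2/2$ in $L^1(e^{-s}ds)$. Condition on
$\tau$ and use \eqref{iso}, Proposition \ref{P1} (iv) and the law of large numbers.
We get
\[
\ln\mathcal L_n=-\frac\mu{\sqrt k}\sum_{i=1}^k\chi_{P,\rho}(E_i)-\frac{\mu^2}2+o_P(1)
\overset{d}{\longrightarrow}-\mu N-\frac{\mu^2}2,
\]
where $N$ is standard normal. With $\lambda=\exp(\mu z_\alpha-\mu^2/2)$,
\[
\Ex_F\varphi_n-\lambda\Ex_{G_n}\varphi_n
\leq\Ex_F(1-\lambda\mathcal L_n\mathbf 1_{\Omega_n})_+
\to\Ex(1-\lambda e^{-\mu N-\mu^2/2})_+ .
\]
The limit equals $\Phi(\mu-z_\alpha)-\lambda\alpha$, which proves (i).

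\medskip
We prove (ii) and (iii) together, in four steps. Put $\nu=M/\sqrt k$ and let
$\M_n$ be the random set of those $h\in\M$ for which $D(h)$ is defined and at
most $M$.

\emph{Step 1. Localization.} Work on $\Omega_n$. Let $h\in\M_n$ and
$\Gamma=\Gamma_{h,\tau}$, so that $S_i(h)=\Gamma(E_i)$. Put $E_{k+1}=0$. For
$s\in[E_{i+1},E_i]$ both $e^{-s}$ and $e^{-\Gamma(s)}$ lie in
$[i/k-\nu,(i+1)/k+\nu]$. Also $e^{-E_1}\leq2\nu$, so $E_1>1$ for large $n$. Hence
\begin{equation}
\sup_{0\leq s\leq1}|\Gamma(s)-s|\leq C\nu. \label{guard}
\end{equation}
Proposition \ref{P2} applies to every sequence of such $\tau$ and $h$. So the
bounds derived from it below hold uniformly on $\Omega_n$ and in $h\in\M_n$.

If $\mu_n/M\to\infty$, then $\nu=o(\Delta(t_n))$, and \eqref{guard} contradicts
Proposition \ref{P2} (iii). In this case $\M_n$ is empty on $\Omega_n$ for large
$n$, and the power tends to $1$. We may therefore assume that $\mu_n=O(M)$.

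The assumption of (ii) gives $1/\eta(t_n)=O(k^{\omega/2})$. By \eqref{bstar},
\begin{equation}
\zeta_n:=\nu e^{b_*T}/\eta(t_n)\quad\text{satisfies}\quad M\zeta_n\to0 . \label{zeta}
\end{equation}
From now on write $y(s)=y_h(\tau+s)$. Parts (iii) and (i) of Proposition \ref{P2}
give
\begin{equation}
|y^{(j)}(s)|\leq C\nu e^{bs}\leq C\zeta_n,\qquad0\leq s\leq T,\quad0\leq j\leq d . \label{ybound}
\end{equation}

\emph{Step 2. The score.} By Lemma \ref{L2},
\[
r_n=t_n^{-1}\ln(\mu_n/\kappa)+\rho+o(1).
\]
Since $\mu_n=O(\ln t_n)$, the nonnegative sequence $r_n$ is bounded, and
$r_n\to\rho$ if $\mu>0$. Passing to a subsequence, let $r$ be its limit. In case
(iii), let $r$ be the given constant.

Write $P_h=P_{h,q}$ and let $a_h$ be the vector of its lower coefficients.
Differentiate \eqref{Lambda} at $y_h$ in the direction $v$, where
$v(\tau+s)=e^{z\Gamma(s)}$. This gives
\[
e^{d\,y(0)}P_h(z)=v^{(d)}(\tau)+\nabla_{\y}\Lambda(\tau,\y(0))\cdot\mathbf v(\tau).
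\]
For $j\leq d$, the difference $v^{(j)}(\tau)-z^j$ is a polynomial in $z$ with
coefficients $O(|\y(0)|)$. So (A2) gives $|a_h-a(\tau)|\leq C\zeta_n$, and in
particular $P_h\to P$. Denote by $K_h,\psi_h,\chi_h$ the functions used in $Z(h)$.
They converge, with their derivatives and in the norm of Proposition \ref{P1} (i),
to the functions $K,\psi,\chi$ that correspond to $(P,r)$. By the central limit
theorem, $c^+(h)\to z_\alpha$ uniformly.

Summing the second inequality of (A2) over unit intervals gives
$|a(\tau+s)-a(\tau)|\leq C((1+s)/t_n+\zeta_n)$ for $s\leq T$. We have
$P_h(\partial)y=a_h\cdot\y-\Lambda(\tau+s,\y)$. Hence (A2), \eqref{potter} and
\eqref{ybound} yield
\begin{equation}
|P_h(\partial)y(s)+\Delta(\tau+s)|\leq C\nu e^{bs}\Big(\frac{1+s}{t_n}+\zeta_n\Big),
\qquad0\leq s\leq T. \label{forced}
\end{equation}

\emph{Step 3. Expansion of $Z(h)$.} Put
\[
B(s)=\sqrt k\big(k^{-1}\#\{i\leq k:E_i>s\}-e^{-s}\big),\qquad
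Z_0=\frac1{\sqrt k}\sum_{i=1}^k\chi(E_i).
\]
Since $\Ex|B(s)|\leq e^{-s/2}$, we have
$B^*:=\int_0^\infty e^{bs}|B(s)|\,ds=O_P(1)$. Let $Y(s)=\int_0^sy$ and
$g=\chi_h'Y$. By \eqref{ybound} and Taylor's formula, on $[0,T]$,
\[
\Gamma(s)=s+Y(s)+O(\nu^2e^{2bs}),\qquad
\chi_h(\Gamma(s))=\chi_h(s)+g(s)+O(\nu^2e^{3bs}).
\]
Consider the contributions of the last three terms to $Z(h)$. The remainder
contributes at most $CM\zeta_nk^{-1}\sum_ie^{2bE_i}=o_P(1)$. Since $\chi_h(E)$ and
$\chi(E)$ are centred, the first term contributes
\[
Z_0+\int_0^\infty(\chi_h'-\chi')B\,ds=Z_0+o(1)B^* .
\]
Since $g(0)=0$ and $|g|+|g'|\leq C\nu e^{2bs}$, the second term contributes
\[
\sqrt k\int_0^Tg'e^{-s}ds+\int_0^Tg'B\,ds=\sqrt k\int_0^Tg'e^{-s}ds+O(\zeta_n)B^* .
\]
Integrate by parts twice, using $\chi_h'e^{-s}=(\psi_he^{-s})'$, and then apply
Proposition \ref{P1} (ii). After multiplication by $\sqrt k$, all boundary terms
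are $O(Me^{(2b-1)T})=o(1)$. Therefore
\begin{align*}
\sqrt k\int_0^Tg'e^{-s}ds&=-\sqrt k\int_0^T\psi_hye^{-s}ds+o(1)\\
&=-\sqrt k\int_0^TK_h\,P_h(\partial)y\,e^{-s}ds+o(1)\\
&=\sqrt k\int_0^TK_h(s)\Delta(\tau+s)e^{-s}ds+O(M/t_n+M\zeta_n)+o(1),
\end{align*}
where the last line uses \eqref{forced}. By dominated convergence and Proposition
\ref{P1} (iii), the last integral equals $\Delta(t_n)(\kappa e(r,\rho)+o(1))$. We
have proved that, uniformly in $h\in\M_n$,
\begin{equation}
Z(h)=Z_0+\mu_n\big(e(r,\rho)+o(1)\big)+o_P(1). \label{main}
\end{equation}

\emph{Step 4. The power.} The variable $Z_0$ is asymptotically standard normal. If
$\mu=\infty$, then by \eqref{main}, with probability tending to $1$, every $h\in\M_n$
has $Z(h)>c^+(h)$, and the test rejects. If $\mu<\infty$, then by \eqref{lf} the
member $h_n$ from the proof of (i) has $D(h_n)\leq D_0+C$ on $\Omega_n$. So $\M_n$ is
nonempty with probability tending to $1$. By \eqref{main} the power then tends to
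$\Phi(e(r,\rho)\mu-z_\alpha)$. This proves (iii). In case (ii), either $\mu=0$, or
$r=\rho$ and $e(r,\rho)=1$. $\blacksquare$

\subsection{Proof of Theorem \ref{Th3}.}

\emph{(i)} For $d=0$ there is nothing more to check. For the Pareto model
$\Lambda(t,\y)=\Delta(t)$, and every value of $y_h(t)$ is attained. Condition (A4)
follows from the mean value theorem applied to $\Gamma_{h,\tau}(1)$.

\emph{(ii)} Since $Q'=1/h_F(Q)$, we have $\gamma(t)=(1/h_F)'(Q(t))$. Substitution in
\eqref{Lambda} gives
\[
\Lambda(t,y_0,y_1)=-\gamma'(t)+\gamma(t)y_1-y_1^2 .
\]
This implies (A2) with $\omega=0$ and $\max(0,-\gamma)<b<1/2$. The function $1/h$ can
have any positive value and any slope at a given point, which gives (A3).

For (A4), use the variable $w=(x-Q(\tau_m))/Q'(\tau_m)$. The point $Q(\tau_m+s)$
corresponds to a value of $w$ that tends to $\int_0^se^{\gamma u}du$, uniformly in
$s\in[0,1]$. In this variable $h_m$ becomes $1/(\sigma_m+\gamma_mw)$, where
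\[
\sigma_m=e^{-y_{h_m}(\tau_m)},\qquad
\gamma_m=\sigma_m\big(\gamma(\tau_m)-y_{h_m}'(\tau_m)\big).
\]
By assumption, the primitives of these monotone functions converge on an
interval to the primitive of $1/(1+\gamma w)$. So the functions themselves converge
inside the interval. Hence $\sigma_m\to1$ and $\gamma_m\to\gamma$, that is,
$\y_{h_m}(\tau_m)\to0$.

\emph{(iii)} Let $J_t(\vartheta)=(\partial_u^jW_t(1,\vartheta))_{j<d}$. The limit of
these maps vanishes at $0$ and has an invertible derivative there. By the inverse
function theorem, for large $t$ there are local inverses $J_t^{-1}$ on a fixed ball
around $0$, with bounded first and second derivatives and with $J_t^{-1}(0)\to0$.
Every vector $\y$ with $|\y|\leq ct^{1-d}$ is therefore attained by a member of
$\M$. For such vectors
\[
\Lambda(t,\y)=-t^{-d}\,\partial_u^dW_t\big(1,J_t^{-1}(y_0,ty_1,\ldots,t^{d-1}y_{d-1})\big).
\]
Thus $\Delta(t)\sim-\partial_u^dW(1,0)t^{-d}$ and $a(t)=O(1/t)$, and the second
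derivatives of $\Lambda$ in $\y$ are $O(t^{d-2})$. Conditions (A1)--(A3) follow with
$\omega=1-1/d$ and $0<b<1/(2d)$.

For $j\leq d$, the functions $y_h^{(j)}\circ H=(h_F^{-1}d/dx)^j\ln(h/h_F)$, $h\in\M$,
form a definable family. The sets in a definable family have a bounded number of
connected components (\cite{vdD}, Chapter 3), so these functions change sign a
bounded number of times. Hence there is $l>0$ such that every unit interval on
which $y_h$ is defined contains an interval of length $l$ where
$y_h,\ldots,y_h^{(d-1)}$ are all monotone. If $|f|\leq\nu$ and $f'$ is monotone on an
interval of length $l$, then comparison with difference quotients gives
$|f'|\leq8\nu/l$ on its middle half. Apply this to $\Gamma_{h,\tau}(s)-s$, and then
successively to $y_h,\ldots,y_h^{(d-2)}$. If $|\Gamma_{h,\tau}(s)-s|\leq\nu$ on $[0,1]$
and $\nu$ is small, we get $|\y_h|\leq C\nu$ at the midpoint. This proves (A4).
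$\blacksquare$

\subsection{Proof of Corollary \ref{Cor}.}

Let $v(t)$ solve $\overline\Phi(v)=e^{-t}$, and let
$R(v)=\int_0^\infty e^{-vx-x^2/2}dx$ be the Mills ratio. Then $v'=R(v)$ and
$R^{(j)}(v)\sim(-1)^jj!\,v^{-j-1}$. So the relation $v(t)\sim\sqrt{2t}$ may be
differentiated any number of times. The first four values of $\Delta$ now follow
from Theorem \ref{Th3} (i), (ii), with $Q=e^{m+\sigma v}$, $Q=v$ and
$Q=-\ln(-\ln(1-e^{-t}))=t-e^{-t}/2+\ldots$. In the Gumbel case $\rho=1$ and $P=z^2$,
so $\mu_n\sim k^{3/2}/(8\sqrt3\,n)$.

For the last two rows we use Theorem \ref{Th3} (iii). If $F$ is lognormal, then
$xh_F(x)=1/(\sigma R(v))$ with $v=(\ln x-m)/\sigma$. The Weibull hazard functions are
given by $xh(x)=e^{\lambda v+\lambda_0}$, $\lambda>0$. The choice
$\lambda=(1+\vartheta_1)/\sqrt{2t}$,
$\lambda_0=\ln(\sqrt{2t}/\sigma)+\vartheta_0-1-\vartheta_1$ gives
\[
W=\vartheta_0+(1+\vartheta_1)(\sqrt u-1)-\tfrac12\ln u,\qquad\partial_u^2W(1,0)=\tfrac14 .
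\]

The lognormal family is a model of order $2$. Indeed, $1/(xh)=\sigma R(v)$ and its
derivative $R'(v)$ with respect to $\ln x$ determine $(m,\sigma)$ smoothly, because
$R''>0$. If $F$ is Weibull, the lognormal tails are
$\overline\Phi(\lambda\ln H(x)+\lambda_0)$, $\lambda>0$. The choice
$\lambda^2=t(1+\vartheta_1)$, $\lambda(\lambda\ln t+\lambda_0)=t(1+\vartheta_0)$ gives
\[
W=\ln\big(1+\vartheta_0+(1+\vartheta_1)\ln u\big)-\ln u,\qquad\partial_u^2W(1,0)=-1 .
\]
In both cases the Wronskian is nonzero.

By Theorem \ref{Th2}, power $1-\beta$ is attainable if and only if
$\liminf\mu_n\geq z$. In every row except the Gumbel one,
$\mu_n=\sqrt k|\Delta(t_n)|$. If $k\leq\ln^5n$, then $t_n\sim\ln n$. If $k>\ln^5n$, then
both $\mu_n$ and $k/k^*$ tend to infinity. This gives the last column.
$\blacksquare$

\end{document}
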